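# A Short Proof of the Eltved–Burer Inequalities for an Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the cuts of Eltved and Burer for nonconvex quadratic optimization subject to $r\le\|x\|\le R$ and $\|x-c\|\le b^Tx-a$. We prove their validity, in full generality, by a few lines of scalar inequalities. The feasible set lies in two balls, each of which bounds $x^Tx$ from above, and every cut comes from a weighted sum of these two bounds. In addition, the argument recovers the companion cut used for optimal power flow and applies to second-order cone constraints with arbitrary Hessian. Finally, we show that all cuts certified by a fixed semidefinite relaxation can be enforced by one system of constraints.

## 1 Introduction

In the *trust region subproblem* (TRS), a possibly nonconvex quadratic is minimized over a Euclidean ball. This note concerns the *extended TRS* of Eltved and Burer [7], which adds an inner radius and a second-order cone (SOC) constraint:

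$$
\min\big\{\,x^THx+2g^Tx \;:\; r\le\|x\|\le R,\ \ \|x-c\|\le b^Tx-a\,\big\}. \tag{1}
$$

Here $H$ is symmetric, $g,b,c\in\mathbb R^n$, $a\in\mathbb R$, and $r,R\ge0$. Write $\mathcal F$ for the feasible set and $M\bullet X:=\operatorname{tr}(M^TX)$. Then (1) is equivalent to minimizing $H\bullet X+2g^Tx$ over the compact set

$$
\mathcal G:=\operatorname{conv}\{(x,xx^T):x\in\mathcal F\}.
$$

The basic outer approximation of $\mathcal G$ is the *Shor relaxation* [13], a semidefinite program (SDP). It can be tightened by multiplying valid constraints and *linearizing*, that is, replacing $xx^T$ by $X$. Two linear constraints give an *RLT constraint* [10, 12], a linear and an SOC constraint give an *SOCRLT constraint* [3, 14], and two SOC constraints give Anstreicher's Kronecker-product constraint [1]. The main theorem of [7] supplies further cuts, indexed by a quadratic function $q$ and an affine function $l$ that are nonnegative on $\mathcal F$.

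Later work has produced other relaxations. Kelly, Ouyang and Yang [8] gave exact disjunctive formulations for two balls and for the case $r=0$, $c=0$ of (1). Burer [2] handled the same cases with one auxiliary variable, and Kılınç-Karzan and Sun [9] related his relaxation to the moment hierarchy. Burer and Anstreicher [4] strengthened the Kronecker constraint using the Lorentz separable cone. For the cuts of [7] with general $r$ and $c$, however, we know of no proof other than the original.

That proof is already fairly short. It shows that the two vectors

$$
\begin{pmatrix} r+R\\ -(1+rR\|x\|^{-2})\,x\end{pmatrix},
\qquad
q(x)\begin{pmatrix}R\\x\end{pmatrix}+l(x)\begin{pmatrix}b^Tx-a\\x-c\end{pmatrix} \tag{2}
$$

lie in the second-order cone and invokes self-duality. It then expands their inner product and relaxes a rational term and a quartic term.

Our proof needs neither vector. We check directly that $x^Tx\le h(x)$ on $\mathcal F$ for a certain affine function $h$. If $q+l\ge m\ge0$ on $\mathcal F$, the general cut is then

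$$
m\,x^Tx\ \le\ q(x)\,x^Tx+l(x)\,x^Tx\ \le\ R^2q(x)+h(x)\,l(x). \tag{3}
$$

The bound $x^Tx\le h(x)$ is itself due to Eltved and Burer [7, (9)]. They derive it from the first vector in (2) as a preliminary case, and then repeat the conic construction to reach their theorem. Our contribution is a scalar proof of this bound, together with the observation that it already implies the whole theorem. Reading a ball as an affine upper bound on $x^Tx$ is also the starting point of [2].

**Example 1.** Let $\mathcal F=\{x\in\mathbb R^2:1\le\|x\|\le2,\ \|x\|\le x_1+x_2\}$, a quarter of an annulus. Here $h(x)=3x_1+3x_2-2$, and the circle $x^Tx=h(x)$ passes through the four corners of $\mathcal F$. With $q=2-x_1$, $l=x_1$ and $m=2$, inequality (3) linearizes to
$$2\operatorname{tr}(X)\le 8-6x_1+3X_{11}+3X_{12}.$$

Section 2 contains the complete proof, whose only outside ingredient is the Cauchy–Schwarz inequality. Sections 3 and 4 give consequences for applications and for separation, and Section 5 concludes.

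## 2 The Valid Inequalities

As in [7], fix a constant $\rho\ge0$ such that

$$
r\,c^Tx\le\rho\,x^Tx\qquad\text{for all }x\in\mathcal F, \tag{4}
$$

for instance $\rho=\|c\|$. Define

$$
\delta:=r-\rho,\qquad h(x):=(r+R)(b^Tx-a)+c^Tx-R\delta .
$$

We first place $\mathcal F$ inside a second ball.

**Proposition 1.** *Every $x\in\mathcal F$ satisfies $x^Tx\le h(x)$.*

*Proof.* Put $t:=\|x\|$ and $w:=b^Tx-a\ge0$. By Cauchy–Schwarz, $x^T(x-c)\le tw$. Hence (4) gives $\delta t^2\le r\,x^T(x-c)\le rtw$. Since $r\le t$, cancelling $t$ yields

$$
t\delta\le rw\qquad\text{and}\qquad\delta\le w.
$$

(If $t=0$, both hold because $r=0$ and $\delta=-\rho\le0$.) Therefore

$$
x^T(x-c)+R\delta\ \le\ tw+R\delta\ \le\ Rw+t\delta\ \le\ (R+r)\,w,
$$

where the middle step is $(R-t)(w-\delta)\ge0$. This is the claim. $\square$

On $\mathcal F$ we now have both $x^Tx\le R^2$ and $x^Tx\le h(x)$. Weighting these bounds by $q$ and $l$ gives Theorem 1 of [7]. We state the inequality in its original form, writing $\rho$ and $m$ for the constants called $[c]_{\max}$ and $[q+l]_{\mathrm{lowbd}}$ there. The additional assumption $\rho\le\|c\|$ made in [7] is not needed.

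**Theorem 1 (Eltved and Burer).** *Let $\rho\ge0$ satisfy (4). Suppose that $q(x):=x^TH_qx+2g_q^Tx+f_q$, $l(x):=2g_l^Tx+f_l$ and $m\ge0$ satisfy $q\ge0$, $l\ge0$ and $q+l\ge m$ on $\mathcal F$. Then every $(x,X)\in\mathcal G$ satisfies*

$$
\begin{aligned}
&(r+R)R\,\big[H_q\bullet X+2g_q^Tx+f_q\big]+(r+R)\big[2g_lb^T\bullet X+(f_lb-2ag_l)^Tx-af_l\big]\\
&\qquad\ge\ m\operatorname{tr}(X)+rR\,\big[H_q\bullet X+2(g_q+g_l)^Tx+f_q+f_l\big]\\
&\qquad\qquad-\big[2g_lc^T\bullet X+f_lc^Tx\big]-\rho R\,\big[2g_l^Tx+f_l\big].
\end{aligned} \tag{5}
$$

*Proof.* Both sides are affine in $(x,X)$, so it suffices to take $X=xx^T$ with $x\in\mathcal F$. The five brackets then equal $q$, $(b^Tx-a)\,l$, $q+l$, $(c^Tx)\,l$ and $l$, evaluated at $x$. The left side minus the right side is therefore

$$
R^2q+h\,l-m\,x^Tx\ \ge\ (q+l-m)\,x^Tx\ \ge\ 0,
$$

by $\|x\|\le R$ and Proposition 1. $\square$

The argument uses $r$ only through $0\le r\le\|x\|$ and (4). Because $\rho\ge0$, both conditions persist when $r$ is lowered towards $0$. Moreover, (5) is affine in $r$. This recovers Corollary 1 of [7].

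**Corollary 1.** *Inequality (5) remains valid for $\mathcal G$ when $r$ is replaced by any $\hat r\in[0,r]$. Each such inequality is a convex combination of those for $\hat r=0$ and $\hat r=r$.*

## 3 Applications

We give two further uses of the argument. The first dispenses with another conic construction in [7], and the second drops the requirement that the SOC constraint have identity Hessian.

### 3.1 Optimal power flow problem

Let $c=0$, $a=0$ and $\rho=0$, and suppose $0\le\lambda\le s^Tx\le\mu$ on $\mathcal F$. By the radius bounds and Proposition 1, the quantity $z:=x^Tx+rR$ satisfies

$$
(r+R)\,r\ \le\ z\ \le\ (r+R)\min\{R,\ b^Tx\}.
$$

Take the nonnegative weights $l:=(\lambda+\mu)s^Tx$, $q:=\mu^2-(s^Tx)^2$ and $p:=(s^Tx)^2-\lambda^2$. From $(\mu-s^Tx)(s^Tx-\lambda)\ge0$ we have $l\ge(s^Tx)^2+\lambda\mu$, and so

$$
\begin{aligned}
(\mu^2+\lambda\mu)\,z&\ \le\ (l+q)\,z\ \le\ (r+R)(l\,b^Tx+Rq),\\
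(\lambda^2+\lambda\mu)\,z&\ \le\ (l-p)\,z\ \le\ (r+R)(l\,b^Tx-rp).
\end{aligned}
$$

Linearizing the outer terms gives the two cuts [7, (18)], the second of which is derived there from a separate SOC vector. Theorem 2 of [7], which we do not reprove, identifies this pair with the power flow inequalities of Chen, Atamtürk and Oren [5]. The validity proof in [5] likewise works by multiplying scalar bounds.

### 3.2 General Hessians

Let $\mathcal F_J$ be the feasible set of (1) with the SOC constraint replaced by $\|Jx-c\|\le b^Tx-a$, where $J\in\mathbb R^{n\times n}$. Section 6 of [7] handles this case by first weakening the constraint to one with identity Hessian, and suggests refining the derivation as an alternative. The proof above allows such a refinement. (Further extensions are announced in [7] for the thesis [6], which we have not consulted.)

If $J=UP$ is a polar decomposition, then $\|Jx-c\|=\|Px-U^Tc\|$. So we may assume that $J$ is symmetric positive semidefinite.

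**Proposition 2.** *Let $\delta$ satisfy $\delta\,x^Tx\le r\,x^T(Jx-c)$ on $\mathcal F_J$, with $\delta\le0$ if $r=0$, and define $h$ as in Section 2 using this $\delta$. If $q\ge0$, $l\ge0$ and $q+l\ge m\ge0$ on $\mathcal F_J$, then*

$$
m\,x^TJx\ \le\ \lambda_{\max}(J)R^2\,q(x)+h(x)\,l(x)\qquad\text{for all }x\in\mathcal F_J .
$$

*Proof.* The proof of Proposition 1, with $Jx-c$ in place of $x-c$, gives $x^TJx\le h(x)$. Also $0\le x^TJx\le\lambda_{\max}(J)R^2$. Now weight the two upper bounds as in (3). $\square$

The choice $\delta=r\lambda_{\min}(J)-\|c\|$ is always admissible, since $r\,c^Tx\le\|c\|\,x^Tx$ on $\mathcal F_J$.

## 4 Separation

Eltved and Burer separate (5) by optimizing over multipliers whose nonnegativity is certified by a fixed relaxation. We show that the form (3) also leads to an explicit description of the points satisfying all such cuts.

Index symmetric $(n+1)\times(n+1)$ matrices from $0$, let $e_0$ be the first unit vector, and put

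$$
Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.
$$

Fix a closed convex cone $\mathcal K$ that contains $Y(x,xx^T)$ for all $x\in\mathcal F$, and in which every nonzero $Z$ has $Z_{00}>0$. The homogenized Shor relaxation is an example, since it imposes $Z\succeq0$ and $\sum_{i\ge1}Z_{ii}\le R^2Z_{00}$.

Represent $q$ by the symmetric matrix $Q$ with $q(x)=Q\bullet Y(x,xx^T)$. Represent $l$ and $h$ by their coefficient vectors $\bar l,\bar h\in\mathbb R^{n+1}$, constant term first. Call $(Q,\bar l,m)$ *certified* if $m\ge0$ and

$$
Q\bullet Z\ge0,\qquad \bar l^{\,T}Ze_0\ge0,\qquad Q\bullet Z+\bar l^{\,T}Ze_0\ge mZ_{00}\qquad\text{for all }Z\in\mathcal K .
$$

These are the conditions of [7, Section 4], and they imply the hypotheses on $q$, $l$ and $m$ in Theorem 1. With $Y=Y(x,X)$, cut (5) reads

$$
Q\bullet(R^2Y)+\bar l^{\,T}(Y\bar h)-m\operatorname{tr}(X)\ \ge\ 0. \tag{6}
$$

Separation thus amounts to minimizing a linear function over the certified triples of norm at most one. Dualizing gives the following.

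**Proposition 3.** *A point $(x,X)$ satisfies (6) for every certified triple if and only if there exist $A,B,Z\in\mathcal K$ with*

$$
R^2Y=Z+A,\qquad Y\bar h=(Z+B)e_0,\qquad \operatorname{tr}(X)\le Z_{00}. \tag{7}
$$

*Proof.* System (7) says that $v:=(R^2Y,\ Y\bar h,\ -\operatorname{tr}(X))$ belongs to the convex cone

$$
\mathcal D:=\{(Z+A,\ (Z+B)e_0,\ \sigma-Z_{00}):A,B,Z\in\mathcal K,\ \sigma\ge0\}.
$$

The dual cone $\mathcal D^*$ consists exactly of the certified triples. So all certified cuts hold if and only if $v\in\mathcal D^{**}=\operatorname{cl}\mathcal D$.

It remains to see that $\mathcal D$ is closed. The linear image of a closed convex cone is closed whenever the cone meets the kernel only at the origin [11, Theorem 9.1]. If $(A,B,Z,\sigma)$ is mapped to zero, the $(0,0)$ entries force $Z=A=0$ and then $B=0$, and finally $\sigma=0$. $\square$

When $\mathcal K$ is SDP-representable, optimizing over the relaxation and all its certified cuts is therefore a single SDP with four copies of $\mathcal K$. The matrix $Z$ stands for $\|x\|^2\,Y(x,xx^T)$, much as in the moment interpretation of [9].

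## 5 Conclusions

We have shown that the Eltved–Burer cuts are weighted sums of two ball constraints, with the total weight $q+l$ relaxed to a constant. The SOC constraint and the inner radius serve only to produce the second ball, and this takes one use of Cauchy–Schwarz and one product of nonnegative scalars. Any other valid affine upper bound on $x^Tx$ can replace $h$ in (3). We have not tested whether other choices, or the formulation (7), are useful in computation.
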